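\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{condB}{\it Condition B}
\newtheorem*{condS}{\it Condition S$(q)$}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ftrue}{f^\star}
\newcommand{\utrue}{u^\star}
\newcommand{\fhat}{\hat f}
\newcommand{\fbar}{\bar f}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{On sharp convergence rates of averaged Bayes estimates of bounded transition densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
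\maketitle

\begin{abstract}
For iid data, the average of the successive Bayes density estimates converges at the prior mass rate $\eps_n$, whatever the entropy rate $\delta_n$ of the model. We show that this fails for Markov transition densities, and we find the worst-case rate when the densities are uniformly bounded away from zero and infinity and both rates are powers of $n$. In mean Hellinger loss it is exactly $\eps_n+\delta_n^2$. In root-mean-square Hellinger loss it is exactly $\eps_n+\delta_n$ if entropy is measured in that metric, but $\eps_n+\delta_n^2$ if entropy is measured in the max-Hellinger metric. In the last case our upper bound has an extra factor $\log n$ on $\eps_n$ when the entropy is controlled only on a sieve.
\end{abstract}

\section{Introduction}
\label{S:intro}

Rate theorems for nonparametric Bayes procedures usually rest on two conditions. The local one asks for enough prior mass in a Kullback--Leibler neighborhood of the truth, and determines a rate $\eps_n$. The global one bounds the entropy of the model outside a set of small prior mass, and determines a rate $\delta_n$. Together they give the posterior rate $\eps_n+\delta_n$ \citep{ggv,gv}. For iid data, the average $\fbar_n$ of the first $n$ posterior means does better. It converges at rate $\eps_n$ however large the model is \citep{barron,mhw}.

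\citet{mh} carried the inequality behind this fact to several other sampling models. For Markov processes, their Proposition~5 adds a rate to a consistency result of \citet{gt}. It bounds the average error of the estimated transition density \emph{at the state currently occupied}. That state changes at every step, so convexity no longer turns the inequality into a rate for $\fbar_n$. The same distinction is known in sequence prediction as on-sequence versus off-sequence convergence \citep{hutter}. Other work on Markov models concerns the whole posterior \citep{gv,aw,cw} or prediction from the current state \citep{hjw}. Global conditions can also be avoided by tempering the likelihood \citep{wh,bpy}, but that changes the posterior. For the ordinary Bayes estimate of the entire transition density, the best general rate we know of is the posterior rate $\eps_n+\delta_n$.

Here we determine how much of the iid result survives. Suppose that all transition densities lie between two positive constants, and that $\eps_n=n^{-a}$ and $\delta_n=n^{-b}$ with $a,b\in(0,1/2)$. Let $H_{(p)}$ be the $L_p$ norm, over the conditioning state, of the Hellinger distance. Martin and Hong use $H_{(1)}$ as loss and $H_{(\infty)}$ for entropy, whereas \citet{gv} use $H_{(2)}$ for both. The worst-case order of the risk of $\fbar_n$ is as follows.
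\begin{center}
\begin{tabular}{l|cc}
 & entropy in $H_{(2)}$ & entropy in $H_{(\infty)}$\\ \hline
loss $H_{(1)}$ & $\eps_n+\delta_n^2$ & $\eps_n+\delta_n^2$\\
loss $H_{(2)}$ & $\eps_n+\delta_n$ & $\eps_n+\delta_n^2$
\end{tabular}
\end{center}
Each entry is an upper bound for all priors satisfying the conditions, and is attained at all large $n$ by one fixed prior. The one qualification is in the lower right corner: if entropy is controlled only on a sieve, our upper bound there is $\eps_n\log n+\delta_n^2$. For iid data all four entries would be $\eps_n$.

So the size of a Markov model does slow down the averaged Bayes estimate, but in three cases out of four only through the \emph{square} of the entropy rate. The table also shows what the max-Hellinger condition of Martin and Hong buys. For bounded models it does not improve the worst-case posterior rate, yet it doubles the exponent of $\delta_n$ in the $H_{(2)}$ risk of $\fbar_n$. We show that no $H_{(q)}$ with $q<\infty$ can take its place.

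Section~\ref{S:prelim} fixes the notation and conditions. Section~\ref{S:predictive} isolates the term that separates estimation from prediction. The upper bounds are proved in Section~\ref{S:upper} and the lower bounds in Section~\ref{S:lower}. Section~\ref{S:discuss} describes what is left open.

\section{Bayesian analysis of Markov processes}
\label{S:prelim}

\subsection{Notation and definitions}

Let $\mu$ be a Borel probability measure on a Polish space $\YY$. Let $\Pi$ be a prior on a set $\FF$ of transition densities $f(z\mid y)$ with respect to $\mu$. We assume that $f(z\mid y)$ is jointly measurable in $(f,y,z)$, and that the metric balls used below are measurable. The data $Y_0,Y_1,\ldots$ form a stationary Markov process with transition density $\ftrue$. The following condition is in force throughout; it is the basic example in \citet[Sec.~4]{gv}.

\begin{condB}
There is $\lambda\in(0,1)$ such that $\lambda\le f\le1/\lambda$ for all $f\in\FF\cup\{\ftrue\}$.
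\end{condB}

Each such $f$ has a unique stationary density $u_f$, and $\lambda\le u_f\le1/\lambda$. Write $P_f$ for its transition operator and $\E_f$ for expectation under $f$. Put $\utrue=u_{\ftrue}$, $\E=\E_{\ftrue}$, $\Delta_f=f-\ftrue$ and $\Y_i=\sigma(Y_0,\ldots,Y_i)$. The posterior is $\Pi_i(df)=R_i(f)\,\Pi(df)/I_i$, where
\[
R_i(f)=\frac{u_f(Y_0)}{\utrue(Y_0)}\prod_{l=1}^i\frac{f(Y_l\mid Y_{l-1})}{\ftrue(Y_l\mid Y_{l-1})},\qquad I_i=\int R_i(f)\,\Pi(df).
\]
We abbreviate $\int\phi_f\,\Pi_i(df)$ to $\av{\phi_f}_i$. The Bayes estimate and its average are
\[
\fhat_i=\av{f}_i,\qquad \fbar_n=\frac1n\sum_{i=0}^{n-1}\fhat_i .
\]

Let $H_y(f,g)$ and $K_y(f,g)$ be the Hellinger distance and the Kullback--Leibler divergence between $f(\cdot\mid y)$ and $g(\cdot\mid y)$, so that $H_y^2\le K_y$. Set
\[
H_{(p)}(f,g)=\Bigl\{\int H_y(f,g)^p\,\mu(dy)\Bigr\}^{1/p},\qquad H_{(\infty)}(f,g)=\sup_yH_y(f,g).
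\]
For a function $\phi(z\mid y)$, let $|\phi|_y=\{\int\phi(z\mid y)^2\mu(dz)\}^{1/2}$, and define $\|\phi\|_{(p)}$ from $|\phi|_y$ in the same way. Condition~B gives $H_{(p)}(f,g)\asymp\|f-g\|_{(p)}$, also for mixtures of members of $\FF$. An unadorned $\|\cdot\|$ is the norm of $L_2(\mu)$ or $L_2(\mu\times\mu)$, and $(\cdot,\cdot)$ is the inner product. A function $u$ of one variable multiplies $\phi$ through the conditioning state: $(u\phi)(z\mid y)=u(y)\phi(z\mid y)$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the constants in the conditions assumed. So do $c$ and $C$, whose values may change from line to line.

\subsection{Local and global conditions on the prior}

Fix $a,b\in(0,1/2)$ and put
\[
\eps_n=n^{-a},\qquad\delta_n=n^{-b},\qquad\rho=1/b-2,\qquad\text{so that}\quad n\delta_n^2=\delta_n^{-\rho}.
\]
Let $K(\ftrue,f)$ and $V(\ftrue,f)$ be the first and second moments of $\log(\ftrue/f)(Y_1\mid Y_0)$. Let $\KK_n$ be the set of $f$ for which both are at most $\eps_n^2$, and for which the first two moments of $\log(\utrue/u_f)(Y_0)$ are at most one. The local condition is that of \citet[Sec.~7]{mh}.

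\begin{defn}
The prior is \emph{$\eps_n$-thick} at $\ftrue$ if $\Pi(\KK_n)\ge e^{-Cn\eps_n^2}$ for some $C$ and all large $n$.
\end{defn}

For the global condition, let $N(t,\GG,H_{(q)})$ be the least number of $H_{(q)}$-balls of radius $t$, centered in $\FF$, that cover $\GG$. Here $2\le q\le\infty$.

\begin{condS}
There are $r>0$ and measurable sets $\FF_n\subseteq\FF$ such that
\[
\Pi(\FF_n^c)\lesssim e^{-rn\delta_n^2}\quad\text{and}\quad\log N(\delta_n,\FF_n,H_{(q)})\lesssim n\delta_n^2 .
\]
\end{condS}

The condition gets stronger as $q$ grows. Theorem~4 of \citet{mh} uses the case $q=\infty$, with $\delta_n=\eps_n$. We say that S$(q)$ holds \emph{without a sieve} if $\FF_n=\FF$ for all $n$. This amounts to $\log N(t,\FF,H_{(q)})\lesssim t^{-\rho}$ for $0<t\le1$.

\subsection{First consequences}

We often use the elementary fact that, if $X$ is centered and $|X|\le B$, then
\begin{equation}
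\label{eq:mgf}
\E e^{sX}\le\exp(C_Bs^2\,\E X^2),\qquad|s|\le1 .
\end{equation}
The first lemma collects standard properties of uniformly ergodic chains. The use of the Poisson equation to produce martingales goes back to \citet{gl}.

\begin{lem}
\label{lem:doeblin}
Let $f\in\FF\cup\{\ftrue\}$.
\begin{itemize}
\item[(a)] If $G$ is a bounded measurable map from $\YY$ to a separable Hilbert space, then $h=\sum_{k\ge0}(P_f^kG-\int Gu_f\,d\mu)$ satisfies $h-P_fh=G-\int Gu_f\,d\mu$ and $\sup\|h\|\lesssim\sup\|G\|$.
\item[(b)] $\|u_f-\utrue\|\lesssim\|\Delta_f\|$.
\item[(c)] If $0\le\phi\le B$ and $T=\sum_{l=1}^k\phi(Y_l)$, then $\E_f(e^{T}\mid Y_0)\le e^{Ck\int\phi\,d\mu}$ and $\E_f(e^{-T}\mid Y_0)\le e^{-ck\int\phi\,d\mu}$, where $c,C>0$ depend only on $\lambda$ and $B$.
\item[(d)] If $|\chi|\le1$, then $\log\E_f\bigl(\exp\sum_{l=1}^k\{\chi(Y_l)-\int\chi u_f\,d\mu\}\bigm|Y_0\bigr)\lesssim1+k\|\chi\|^2$.
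\end{itemize}
\end{lem}

\begin{proof}
Since $f\ge\lambda$, one transition contracts the total variation norm of a signed measure of total mass zero by the factor $1-\lambda$. The series in (a) therefore converges geometrically, and (a) follows.

For (b), write
\[
(u_f-\utrue)(z)=\int u_f(y)\Delta_f(z\mid y)\,\mu(dy)+\int(u_f-\utrue)(y)\ftrue(z\mid y)\,\mu(dy).
\]
The first term has $L_2$ norm at most $\|\Delta_f\|/\lambda$. By contraction, $\int|u_f-\utrue|\,d\mu\le\|\Delta_f\|/\lambda^2$. The second term is then bounded pointwise by $\|\Delta_f\|/\lambda^3$.

For (c), the conditional density of $Y_l$ given the past lies in $[\lambda,1/\lambda]$. The conditional means of $e^{\phi(Y_l)}$ and $e^{-\phi(Y_l)}$ are thus at most $1+C\int\phi\,d\mu$ and $1-c\int\phi\,d\mu$. Now iterate.

For (d), take $h$ from (a) with $G=\chi$. Both $|P_f\chi|$ and $|\int\chi u_f\,d\mu|$ are at most $\|\chi\|/\lambda$. Applying (a) to $P_f\chi$ therefore gives $|h|\le|\chi|+C\|\chi\|$. The sum in (d) equals
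\[
\sum_{l=1}^k\{h(Y_l)-P_fh(Y_{l-1})\}+P_fh(Y_0)-P_fh(Y_k).
\]
The last two terms are bounded. The martingale differences are bounded and have conditional variance $\lesssim\|\chi\|^2$, so \eqref{eq:mgf} applies.
\end{proof}

The second lemma is a version of the familiar principle that sets of very small prior mass keep a small posterior mass. It lets us discard the complement of the sieve.

\begin{lem}
\label{lem:sieve}
Let $\Pi$ be $\eps_n$-thick at $\ftrue$. There is $C_1$ such that, for large $n$ and all measurable $A$,
\begin{equation}
\label{eq:small}
\max_{i\le n}\E\,\Pi_i(A)\le\{\Pi(A)\,e^{C_1n\eps_n^2}\}^{1/2}.
\end{equation}
If S$(q)$ also holds, then there are sets $\GG_n\subseteq\FF$ with
\[
\max_{i\le n}\E\,\Pi_i(\GG_n^c)\lesssim n^{-1},\qquad\log N(t,\GG_n,H_{(q)})\lesssim t^{-\rho}+\gamma_n\quad(0<t\le1).
\]
Here $\gamma_n=n\eps_n^2$ in general, and $\gamma_n=0$ if S$(q)$ holds without a sieve.
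\end{lem}

\begin{proof}
Let $f\in\KK_n$, so that $\|\Delta_f\|^2\lesssim\eps_n^2$. Put $Q=\prod_{l=1}^i(\ftrue/f)(Y_l\mid Y_{l-1})$ and $T=\sum_{l<i}|\Delta_f|_{Y_l}^2$. A Taylor expansion of $x^{-2}$ at $x=1$ gives
\[
\int\{(\ftrue/f)^2\ftrue\}(z\mid y)\,\mu(dz)\le\exp(C|\Delta_f|_y^2),
\]
and hence $\E(Q^2e^{-CT})\le1$. By Cauchy--Schwarz, $\E Q\le(\E e^{CT})^{1/2}$. Lemma~\ref{lem:doeblin}(c) now gives $\log\E\{1/R_i(f)\}\lesssim n\eps_n^2$. Restricting $I_i$ to $\KK_n$ and using Jensen's inequality, we get $\E(1/I_i)\le e^{C_1n\eps_n^2}$. Finally,
\[
\E\,\Pi_i(A)\le\E\{\Pi_i(A)^{1/2}\}\le\Bigl\{\E\int_AR_i\,d\Pi\cdot\E(1/I_i)\Bigr\}^{1/2},
\]
which proves \eqref{eq:small}.

Without a sieve, take $\GG_n=\FF$. Otherwise let $m_0$ be the first $m$ with $m\delta_m^2\ge Mn\eps_n^2$, and put $\GG_n=\bigcap_{m\ge m_0}\FF_m$. Then $\Pi(\GG_n^c)\lesssim e^{-rMn\eps_n^2/2}$, so \eqref{eq:small} gives the first claim once the constant $M$ is large. For the second, use the cover of $\FF_m$ for the first $m\ge m_0$ with $\delta_m\le t$.
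\end{proof}

\section{From predictive densities to estimates}
\label{S:predictive}

Let $\kappa_i=K_{Y_i}(\ftrue,\fhat_i)$ be the loss of the predictive density of $Y_{i+1}$. Since $I_{i+1}/I_i=(\fhat_i/\ftrue)(Y_{i+1}\mid Y_i)$, we have, for $j<i$,
\begin{equation}
\label{eq:D}
D_{ji}:=\E\{\log(I_j/I_i)\mid\Y_j\}=\sum_{l=j}^{i-1}\E(\kappa_l\mid\Y_j).
\end{equation}
The next lemma is Proposition~5 of \citet{mh} for bounded models. The argument is due to \citet{barron}.

\begin{lem}
\label{lem:barron}
If $\Pi$ is $\eps_n$-thick at $\ftrue$, then $\sum_{i=0}^n\E\kappa_i\lesssim n\eps_n^2$.
\end{lem}

\begin{proof}
Restricting $I_n$ to $\KK_n$ and using Jensen's inequality gives $\E\log I_n\ge\log\Pi(\KK_n)-n\eps_n^2-1$. Both $I_0$ and $\kappa_n$ are bounded, so \eqref{eq:D} finishes the proof.
\end{proof}

To see what the lemma controls, let $\av{\cdot}_i^y$ be the posterior mean that would result from observing $Y_{i+1}=y$. Thus
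\begin{equation}
\label{eq:update}
\av{f(y\mid Y_i)\,\phi_f}_i=\fhat_i(y\mid Y_i)\,\av{\phi_f}_i^y .
\end{equation}
Because $\ftrue\ge\lambda$,
\begin{equation}
\label{eq:rows}
\int K_y(\ftrue,\av{f}_i^y)\,\mu(dy)\le\lambda^{-1}\E(\kappa_{i+1}\mid\Y_i).
\end{equation}
The transition out of $y$ is therefore well estimated by a posterior which has been told that the chain just arrived at $y$. This gives an estimator with the local rate.

\begin{prop}
\label{prop:repair}
Let $\tilde f_n(z\mid y)=n^{-1}\sum_{i<n}\av{f(z\mid y)}_i^y$. If $\Pi$ is $\eps_n$-thick at $\ftrue$, then $\E H_{(2)}(\ftrue,\tilde f_n)^2\lesssim\eps_n^2$.
\end{prop}

\begin{proof}
Combine $H_y^2\le K_y$, convexity of $K_y$, \eqref{eq:rows} and Lemma~\ref{lem:barron}.
\end{proof}

The estimator $\tilde f_n$ uses a different posterior for each $y$, while $\fbar_n$ uses the same one for all $y$. The next result identifies the cost. Define
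\[
W_i=\av{(u_f-\utrue)\Delta_f}_i,\qquad\bar W_n=\frac1n\sum_{i<n}W_i .
\]

\begin{prop}
\label{prop:expansion}
If $\Pi$ is $\eps_n$-thick at $\ftrue$, then $\E\|\utrue(\fbar_n-\ftrue)+\bar W_n\|^2\lesssim\eps_n^2$.
\end{prop}

\begin{proof}
The function inside the norm is $n^{-1}\sum_{i<n}\av{u_f\Delta_f}_i$. For $x\in\YY$, let $G_f(x)\in L_2(\mu\times\mu)$ be the function $(y,z)\mapsto f(y\mid x)\Delta_f(z\mid y)$. By stationarity, $\int G_fu_f\,d\mu=u_f\Delta_f$. Lemma~\ref{lem:doeblin}(a) provides uniformly bounded maps $h_f$ with
\[
\av{u_f\Delta_f}_i=\av{G_f(Y_i)}_i+\av{P_fh_f(Y_i)}_i-Z_i,\qquad Z_i=\av{h_f(Y_i)}_i .
\]
By \eqref{eq:update}, the first term on the right is the function $\fhat_i(y\mid Y_i)\av{\Delta_f(z\mid y)}_i^y$. Its squared norm is $\lesssim\E(\kappa_{i+1}\mid\Y_i)$, by \eqref{eq:rows}. For the second term, \eqref{eq:update} gives
\[
\av{P_fh_f(Y_i)}_i=\int\fhat_i(y\mid Y_i)\av{h_f(y)}_i^y\,\mu(dy)=\E(Z_{i+1}\mid\Y_i)+e_i ,
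\]
where $e_i$ is the error from replacing $\fhat_i(y\mid Y_i)$ by $\ftrue(y\mid Y_i)$. Pinsker's inequality gives $\|e_i\|^2\lesssim\kappa_i$. Hence
\[
\sum_{i<n}\av{u_f\Delta_f}_i=\sum_{i<n}\{\av{G_f(Y_i)}_i+e_i\}+Z_n-Z_0-\sum_{i<n}\{Z_{i+1}-\E(Z_{i+1}\mid\Y_i)\}.
\]
The first sum on the right has mean squared norm $\lesssim n^2\eps_n^2$, by Cauchy--Schwarz and Lemma~\ref{lem:barron}. The $Z_i$ are bounded and martingale differences are orthogonal, so the remaining terms have mean squared norm $\lesssim n$.
\end{proof}

Up to order $\eps_n$, then, the error of $\fbar_n$ is a posterior average of a product of two errors. One concerns how often a state is visited, and the other concerns where the chain goes next. A similar interplay of two unknown functions is familiar from missing data problems \citep{rr}.

\section{Convergence rates for the averaged Bayes estimate}
\label{S:upper}

\subsection{Statement and comparison with existing results}

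\begin{thm}
\label{thm:upper}
Assume Condition~B. Let $\eps_n=n^{-a}$ and $\delta_n=n^{-b}$ with $a,b\in(0,1/2)$, and let $\Pi$ be $\eps_n$-thick at $\ftrue$.
\begin{itemize}
\item[(a)] Under Condition~S$(2)$,
\[
\E H_{(1)}(\ftrue,\fbar_n)\lesssim\eps_n+\delta_n^2\quad\text{and}\quad\E H_{(2)}(\ftrue,\fbar_n)\lesssim\eps_n+\delta_n .
\]
\item[(b)] Under Condition~S$(\infty)$, $\E H_{(2)}(\ftrue,\fbar_n)\lesssim\eps_n\log n+\delta_n^2$. If S$(\infty)$ holds without a sieve, then
\[
\E H_{(2)}(\ftrue,\fbar_n)\lesssim\eps_n+\delta_n^2 .
\]
\end{itemize}
\end{thm}

The second bound in (a) is the usual posterior rate; compare \citet[Theorem~5]{gv}. The other bounds improve on it whenever $b<a$. For example, let $\FF$ be a uniformly Lipschitz set of transition densities on $[0,1]$ satisfying Condition~B. Its sup-norm entropy is $\lesssim t^{-2}$, so S$(\infty)$ holds without a sieve for $b=1/4$. The usual bound is then never better than $n^{-1/4}$. Part (b) shows that $\fbar_n$ attains the thickness rate $n^{-a}$ for every $a<1/2$.

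Part (a) will follow from Proposition~\ref{prop:expansion} and the Cauchy--Schwarz inequality. Part (b) needs more. The data do not force $\Delta_f$ to be small at every state, so the product $(u_f-\utrue)\Delta_f$ need not be of second order in $L_2$. We have to exploit cancellation, both within each posterior and over time.

\subsection{Preliminary results}

The first lemma transfers exponential moment bounds to posterior means, in the manner of \citet{zhang}. Call a family indexed by $f$ \emph{$N$-valued} if it depends on $f$ only through the cell containing $f$ in a fixed measurable partition of $\FF$ into at most $N$ cells.

\begin{lem}
\label{lem:transfer}
Let $j<i$, and let $F_f$ be a bounded measurable function of $(f,Y_0,\ldots,Y_i)$.
\begin{itemize}
\item[(a)] If $\E_f(e^{F_f}\mid\Y_j)\le1$ for all $f$, then $\E(\av{F_f}_i\mid\Y_j)\le D_{ji}$.
\item[(b)] If $(F_f)$ is $N$-valued and $\E(e^{F_f}\mid\Y_j)\le1$ for all $f$, then $\E(\av{F_f}_i\mid\Y_j)\le\log N$.
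\end{itemize}
\end{lem}

\begin{proof}
For (a), Jensen's inequality gives
\[
\av{F_f}_i\le\log\av{e^{F_f}}_i=\log\int e^{F_f}\frac{R_i(f)}{R_j(f)}\,\Pi_j(df)+\log\frac{I_j}{I_i}.
\]
Given $\Y_j$, the integral has mean $\av{\E_f(e^{F_f}\mid\Y_j)}_j\le1$, so its logarithm has mean at most zero. For (b), bound $\av{F_f}_i$ by the logarithm of the sum of $e^{F_f}$ over the cells, and use Jensen's inequality again.
\end{proof}

We need the usual posterior rate in expectation, and include a proof for completeness.

\begin{lem}
\label{lem:posterior}
If $\Pi$ is $\eps_n$-thick at $\ftrue$ and S$(2)$ holds, then
\[
\zeta_n^2:=\frac1n\sum_{i<n}\E\av{\|\Delta_f\|^2}_i\lesssim\eps_n^2+\delta_n^2 .
\]
\end{lem}

\begin{proof}
Since $a,b<1/2$, it suffices to prove the same bound for $\E\av{\|\Delta_f\|^2}_n$ with $n$ large. Take a minimal $\delta_n$-cover of the set $\GG_n$ in Lemma~\ref{lem:sieve}. Let $g=g_f$ be the center of the first ball containing $f$ when $f\in\GG_n$, and let $g=\ftrue$ otherwise. This family is $N$-valued, with $\log N\lesssim L:=n(\eps_n^2+\delta_n^2)$. Also $\E D_{0n}\lesssim L$ by Lemma~\ref{lem:barron}. Define
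\begin{gather*}
T_f=\sum_{l<n}|\Delta_g|_{Y_l}^2,\qquad U_f=1_{\GG_n}(f)\sum_{l<n}|f-g|_{Y_l}^2,\\
M_f=\sum_{l<n}\Bigl\{\Delta_g(Y_{l+1}\mid Y_l)-\int(\Delta_g\,f)(z\mid Y_l)\,\mu(dz)\Bigr\}.
\end{gather*}
Let $M_f^\star$ be the last sum with $\ftrue$ in place of $f$ in the integral and $g$ unchanged. Since $2\Delta_g\Delta_f\ge\Delta_g^2-(f-g)^2$, we have $M_f^\star-M_f\ge(T_f-U_f)/2$. Off $\GG_n$, all four quantities vanish.

By \eqref{eq:mgf}, there is $C_0\ge1$ such that, for $0<s\le1$,
\[
\E_f(e^{-sM_f-C_0s^2T_f}\mid\Y_0)\le1,\qquad\E(e^{sM_f^\star-C_0s^2T_f}\mid\Y_0)\le1 .
\]
Apply Lemma~\ref{lem:transfer}(a) to the first exponent and Lemma~\ref{lem:transfer}(b) to the second, and add. With $s=1/(8C_0)$, the result is $\E\av{T_f}_n\lesssim\E\av{U_f}_n+L$.

By Lemma~\ref{lem:doeblin}(c), $\log\E_f(e^{U_f}\mid\Y_0)\lesssim1+n\delta_n^2$. Lemma~\ref{lem:transfer}(a) therefore gives $\E\av{U_f}_n\lesssim L$. In the same way, Lemmas~\ref{lem:doeblin}(c) and \ref{lem:transfer}(b) give
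\[
\E\av{c(n-1)\|\Delta_g\|^2-T_f}_n\le\log N .
\]
Hence $\E\av{\|\Delta_g\|^2}_n\lesssim L/n$. It remains to note that $\|\Delta_f\|^2\lesssim\|\Delta_g\|^2+\delta_n^2+1_{\GG_n^c}(f)$.
\end{proof}

The next lemma gives cancellation within one posterior. The observations made after time $j$ control $u_f-\utrue$ in directions chosen at time $j$.

\begin{lem}
\label{lem:linear}
Let $j<i$, and condition on $Y_0,\ldots,Y_j$. Let $(\chi_f)$ be an $N$-valued family in $L_2(\mu)$ with $\|\chi_f\|\le\sigma$, where $\chi_f$ and $\sigma$ may depend on $Y_0,\ldots,Y_j$. Then
\[
\E\bigl\{\av{(u_f-\utrue,\chi_f)}_i\bigm|\Y_j\bigr\}\lesssim\sigma\Bigl(\frac{1+\log N+D_{ji}}{i-j}\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
Put $k=i-j$. For $s>0$, let $\tilde\chi_f=s\chi_f1\{|s\chi_f|\le1\}$. Then
\[
k\,(u_f-\utrue,\tilde\chi_f)=\sum_{l=j+1}^i\{(u_f,\tilde\chi_f)-\tilde\chi_f(Y_l)\}+\sum_{l=j+1}^i\{\tilde\chi_f(Y_l)-(\utrue,\tilde\chi_f)\}.
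\]
Apply Lemmas~\ref{lem:doeblin}(d) and \ref{lem:transfer}(a) to the first sum, and Lemmas~\ref{lem:doeblin}(d) and \ref{lem:transfer}(b) to the second. This gives
\[
k\,\E\bigl\{\av{(u_f-\utrue,\tilde\chi_f)}_i\bigm|\Y_j\bigr\}\le D_{ji}+\log N+C(1+ks^2\sigma^2).
\]
We have $|s\chi_f-\tilde\chi_f|\le s^2\chi_f^2$ and $|u_f-\utrue|\le1/\lambda$. The left side of the claimed inequality is therefore $\lesssim s\sigma^2+(1+\log N+D_{ji})/(ks)$. Now minimize over $s$.
\end{proof}

For cancellation over time, we choose the direction in Lemma~\ref{lem:linear} from the error already accumulated. The proof adapts the dyadic induction that \citet{pu} used for stationary sequences.

\begin{lem}
\label{lem:dyadic}
Let $\Pi$ be $\eps_n$-thick at $\ftrue$. Let $(\psi_f)$ be a nonrandom $N$-valued family with $\|\psi_f\|_{(\infty)}\le1$, and put $X_i=\av{(u_f-\utrue)\psi_f}_i$. Then, for every integer $J$ with $0\le J\le\log_2n$,
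\[
\E\Bigl\|\frac1n\sum_{i<n}X_i\Bigr\|\lesssim\eps_n+J\Bigl(\frac{1+\log N}{n}\Bigr)^{1/2}+2^{-J/2}\zeta_n .
\]
\end{lem}

\begin{proof}
Split $\{0,\ldots,n-1\}$ into two consecutive blocks whose lengths differ by at most one, and continue in this way to depth $J$. The blocks at depth $d$ are nonempty and have length at most $2^{1-d}n$. Put $S_B=\sum_{i\in B}X_i$, and let $V_d$ be the sum of $\E\|S_B\|^2$ over the blocks at depth $d$. Lemma~\ref{lem:doeblin}(b) gives $\|X_i\|^2\lesssim\av{\|\Delta_f\|^2}_i$, so $V_J\lesssim2^{-J}n^2\zeta_n^2$ by Cauchy--Schwarz.

Let $B$ be a block at depth $d<J$, with earlier half $B'$ and later half $B''$. Put $j=\max B'$ and $D_B=D_{j,\max B}$. For $i\in B''$,
\[
(S_{B'},X_i)=\av{(u_f-\utrue,\chi_f)}_i,\qquad\chi_f(y)=\int\psi_f(z\mid y)S_{B'}(z\mid y)\,\mu(dz).
\]
The family $(\chi_f)$ is $N$-valued and $\Y_j$-measurable. Since $|\psi_f|_y\le1$ at \emph{every} state $y$, we have $\|\chi_f\|\le\|S_{B'}\|$. Summing Lemma~\ref{lem:linear} over $i\in B''$ gives
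\[
\E\{(S_{B'},S_{B''})\mid\Y_j\}\lesssim\|S_{B'}\|\,\{|B|(1+\log N+D_B)\}^{1/2}.
\]
By \eqref{eq:D}, $D_B$ involves only those $\kappa_l$ with $l\in B$. The sum of $\E D_B$ over the blocks at depth $d$ is therefore $\lesssim n\eps_n^2$. Expand $\|S_{B'}+S_{B''}\|^2$, sum over these blocks, and use Cauchy--Schwarz to get
\[
V_d\le V_{d+1}+2w_dV_{d+1}^{1/2},\qquad w_d=C\{n(1+\log N)+2^{-d}n^2\eps_n^2\}^{1/2}.
\]
Hence $V_d^{1/2}\le V_{d+1}^{1/2}+w_d$. Sum over $d<J$ and divide by $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By Proposition~\ref{prop:expansion} and $\utrue\ge\lambda$,
\begin{equation}
\label{eq:reduce}
\E H_{(p)}(\ftrue,\fbar_n)\lesssim\eps_n+\E\|\bar W_n\|_{(p)},\qquad p=1,2 .
\end{equation}
For (a), Cauchy--Schwarz and Lemma~\ref{lem:doeblin}(b) give
\[
\|(u_f-\utrue)\Delta_f\|_{(1)}\le\|u_f-\utrue\|\,\|\Delta_f\|\lesssim\|\Delta_f\|^2 .
\]
Thus $\E\|\bar W_n\|_{(1)}\lesssim\zeta_n^2$. Also $\E\|\fbar_n-\ftrue\|\le\zeta_n$ by convexity. Both claims now follow from Lemma~\ref{lem:posterior}.

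For (b) we use chaining \citep{dudley}. Let $m$ be the least integer with $2^{-m}\le\delta_n$, and take $\GG_n$ and $\gamma_n$ from Lemma~\ref{lem:sieve} with $q=\infty$. For $1\le k\le m$, fix a minimal $2^{-k}$-cover of $\GG_n$ in $H_{(\infty)}$. For $f\in\GG_n$, let $g_{k,f}$ be the center of the first ball containing $f$. Put $g_{k,f}=\ftrue$ if $k=0$ or $f\notin\GG_n$. Then
\[
\Delta_f=\sum_{k=1}^m(g_{k,f}-g_{k-1,f})+(f-g_{m,f}).
\]
The last term satisfies $\|f-g_{m,f}\|_{(\infty)}\lesssim\delta_n+1_{\GG_n^c}(f)$. Its contribution to $\E\|\bar W_n\|$ is therefore $\lesssim\delta_n\zeta_n+n^{-1}$.

The $k$th summand has $\|\cdot\|_{(\infty)}$ norm $\lesssim2^{-k}$, and it is $N_k$-valued with $\log N_k\lesssim2^{k\rho}+\gamma_n$. Rescale it and apply Lemma~\ref{lem:dyadic} with $J_k=\min\{4(m-k),\lfloor\log_2n\rfloor\}$. The total contribution of the summands is at most a constant times
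\[
\sum_{k=1}^m2^{-k}\bigl\{\eps_n+J_k(\gamma_n/n)^{1/2}+2^{-J_k/2}\zeta_n+J_k2^{k\rho/2}n^{-1/2}\bigr\}.
\]
The first two terms sum to $O\{\eps_n+(\gamma_n/n)^{1/2}\log n\}$. Since $2^{-J_k/2}\le2^{-2(m-k)}+(2/n)^{1/2}$, the third sums to $O(\delta_n\zeta_n)$. The fourth sums to at most
\[
4n^{-1/2}\sum_{k=1}^m(m-k)2^{k(\rho/2-1)}\lesssim
\begin{cases}
n^{-1/2}\delta_n^{1-\rho/2}=\delta_n^2,&\rho>2,\\
n^{-1/2}(\log n)^2\lesssim\eps_n,&\rho\le2 .
\end{cases}
\]
Lemma~\ref{lem:posterior} gives $\delta_n\zeta_n\lesssim\eps_n+\delta_n^2$. Altogether,
\[
\E\|\bar W_n\|\lesssim\eps_n+\delta_n^2+(\gamma_n/n)^{1/2}\log n .
\]
The last term is $\eps_n\log n$ in general and zero without a sieve. An appeal to \eqref{eq:reduce} completes the proof.\qed

\section{Lower bounds}
\label{S:lower}

\subsection{Statement of the result}

Let $\YY=[0,1]\times\{-1,1\}^{\{0,1,2,\ldots\}}$, with coordinates $\tau,\xi_0,\xi_1,\ldots$, and let $\mu$ make the coordinates independent and uniform. As a measure space, this is a copy of the unit interval. We take $\ftrue\equiv1$, so that the data are in fact iid.

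\begin{thm}
\label{thm:lower}
Let $\eps_n=n^{-a}$ and $\delta_n=n^{-b}$ with $a,b\in(0,1/2)$, and let $\eta\in(0,1/2]$. In each case below, there are a model $\FF$ on $\YY$ with $\sup_{f,y,z}|f(z\mid y)-1|\le\eta$, a prior on $\FF$ that is $\eps_n$-thick at $\ftrue\equiv1$, and a constant $c>0$ with the stated properties. The entropy condition holds without a sieve, and the inequality holds almost surely for all large $n$.
\begin{itemize}
\item[(a)] Condition~S$(\infty)$ holds, and $H_{(1)}(\ftrue,\fbar_n)\ge c\,\delta_n^2$.
\item[(b)] For a given $q\in[2,\infty)$, Condition~S$(q)$ holds, and $H_{(2)}(\ftrue,\fbar_n)\ge c\,\delta_n^{2-2/q}$.
\item[(c)] Condition~S$(\infty)$ holds, and $H_{(1)}(\ftrue,\fbar_n)\ge c\,\eps_n$.
\end{itemize}
The same inequalities hold for $\fhat_n$. In (a) and (b), the prior is thick even at the rate $(n^{-1}\log n)^{1/2}$.
\end{thm}

Since $H_{(1)}\le H_{(2)}$, parts (a) and (c) match the three entries $\eps_n+\delta_n^2$ in the table of Section~\ref{S:intro}. Part (b) with $q=2$, together with (c), matches the remaining entry. For any finite $q$, part (b) with $b<a/2$ shows that Theorem~\ref{thm:upper}(b) is false under S$(q)$.

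\subsection{A family of transition densities}

As in \citet{bsw}, we put slowly decreasing weights on many oscillating densities whose mixture imitates the truth. The additional feature here is that one coordinate of a state affects both the chance of entering it and the law of the next step. The two effects cancel, on average, in the likelihood. They do not cancel in the posterior mean.

Let $(\alpha_j)$, $(\beta_j)$ and $(\nu_j)$, $j\ge3$, be positive nonincreasing sequences with $\alpha_j,\beta_j\le\eta/5$ and $\nu_j\le1$. Put $A_j=\{\tau\le\nu_j\}$ and $u_j=1+\alpha_j1_{A_j}\xi_j$, and define
\[
f_j(z\mid y)=u_j(z)\bigl[1+\beta_j1_{A_j}(y)\{\alpha_j-\xi_j(y)\}\xi_0(z)\bigr].
\]
By independence of the coordinates, $f_j(\cdot\mid y)$ integrates to one. Moreover,
\begin{equation}
\label{eq:size}
|f_j(z\mid y)-1|\le\alpha_j1_{A_j}(z)+4\beta_j1_{A_j}(y)\le\eta .
\end{equation}

\begin{lem}
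\label{lem:family}
The stationary density of $f_j$ is $u_j$. Under $\ftrue\equiv1$, the variables $R_n(f_j)$, $j\ge3$, are uncorrelated, have mean one, and satisfy
\[
\E R_n(f_j)^2\le\exp\{(n+1)(\alpha_j+\beta_j)^2\nu_j\}.
\]
For any probability weights $(w_j)$, any $k\ge3$ and $p\in\{1,2\}$,
\begin{equation}
\label{eq:bias}
\Bigl\|\sum_jw_jf_j-1\Bigr\|_{(p)}\ge\alpha_k\beta_k\nu_k^{1/p}\sum_{j\le k}w_j .
\end{equation}
\end{lem}

\begin{proof}
On $A_j$ we have $u_j(\alpha_j-\xi_j)=-(1-\alpha_j^2)\xi_j$. This integrates to zero over $A_j$, so $\int u_j(y)f_j(z\mid y)\,\mu(dy)=u_j(z)$. The same identity gives
\[
R_n(f_j)=\prod_{i=0}^n\{1+c_{ij}\,\xi_j(Y_i)\},
\]
where $c_{nj}=\alpha_j1_{A_j}(Y_n)$ and, for $i<n$,
\[
c_{ij}=1_{A_j}(Y_i)\{\alpha_j-\beta_j(1-\alpha_j^2)\xi_0(Y_{i+1})\}.
\]
Condition on the $\tau$ and $\xi_0$ coordinates of all the observations. The $c_{ij}$ are then constants. The $R_n(f_j)$ are conditionally independent, with mean one and second moment $\prod_i(1+c_{ij}^2)$. Since $|c_{ij}|\le(\alpha_j+\beta_j)1_{A_j}(Y_i)$, the moment claims follow.

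Next, $\int f_j(z\mid y)\xi_0(z)\,\mu(dz)=\beta_j1_{A_j}(y)\{\alpha_j-\xi_j(y)\}$. Therefore
\[
\int_{A_k}\int\{f_j(z\mid y)-1\}\xi_0(z)\,\mu(dz)\,\mu(dy)=\alpha_j\beta_j\min(\nu_j,\nu_k).
\]
This is positive for every $j$, and at least $\alpha_k\beta_k\nu_k$ for $j\le k$. Average over $j$ and apply H\"older's inequality to obtain \eqref{eq:bias}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\omega_j=(\log j)^{-1/\rho}$ and $\eta_0=\eta/5$. Choose
\[
(\alpha_j,\beta_j,\nu_j)=
\begin{cases}
(\eta_0\omega_j,\ \eta_0\omega_j,\ 1)&\text{for (a), where we set $q=\infty$},\\
(\eta_0,\ \eta_0\omega_j^{1-2/q},\ \omega_j^2)&\text{for (b)}.
\end{cases}
\]
In both cases $(\alpha_j+\beta_j)^2\nu_j\le\omega_j^2$, and \eqref{eq:size} gives $\|f_j-1\|_{(q)}\lesssim\omega_j$. Let $\FF=\{f_j:j\ge3\}$, with prior weights $\pi_j$ determined by
\[
\sum_{j\ge k}\pi_j=\frac{\log3}{\log k},\qquad k\ge3 .
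\]
Note that $\pi_j\le1/j$.

We first check the conditions. For a small constant $c$, the $f_j$ with $\omega_j\le ct$ fit in one $H_{(q)}$-ball of radius $t$. There are at most $\exp\{(ct)^{-\rho}\}$ others, so S$(q)$ holds without a sieve. Also $|\log u_j|\le1$, and both $K(\ftrue,f_j)$ and $V(\ftrue,f_j)$ are $\lesssim\omega_j^2$. For small $\eps$, the set on which $K$ and $V$ are at most $\eps^2$ thus has prior mass $\gtrsim\eps^\rho$. The prior is therefore thick at the rate $(n^{-1}\log n)^{1/2}$, and hence at $\eps_n$.

Next we locate the posterior. Put $\ell_n=3n\delta_n^2$ and
\[
L_{n,s}=\sum_{j\ge e^{s\ell_n}}\pi_jR_n(f_j),\qquad s=1,2 .
\]
Then $\E L_{n,s}\sim\log3/(s\ell_n)$. Every index in these sums has $\omega_j\le\delta_n$ and $\pi_j\le e^{-\ell_n}$. By Lemma~\ref{lem:family},
\[
\mathrm{Var}(L_{n,s})\le e^{-\ell_n}e^{2n\delta_n^2}=e^{-n\delta_n^2}.
\]
Chebyshev's inequality and the Borel--Cantelli lemma give $L_{n,s}/\E L_{n,s}\to1$ almost surely. With $k_n=\lceil e^{2\ell_n}\rceil$, it follows that
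\begin{equation}
\label{eq:half}
\Pi_n(\{f_j:j>k_n\})\le L_{n,2}/L_{n,1}\to1/2\quad\text{almost surely}.
\end{equation}
The sequence $k_n$ is nondecreasing. Almost surely, for large $n$, both $\fhat_n$ and $\fbar_n$ are therefore mixtures that give weight at least $1/4$ to $\{f_j:j\le k_n\}$. Since $\omega_{k_n}\asymp\delta_n$, inequality \eqref{eq:bias} with $k=k_n$ proves (a) when $p=1$ and (b) when $p=2$.

For (c) we use a lack of prior mass near the truth, as in \citet{castillo}. Let $f_\theta(z\mid y)=1+\theta\xi_0(z)$ for $0<\theta\le\eta$. Let $\Pi(\theta\le x)$ be proportional to $\exp(-x^{-v})$ on $(0,\eta]$, where $v=1/a-2$, so that $\eps_n^{-v}=n\eps_n^2$. The entropy of this model is logarithmic. The prior is $\eps_n$-thick, because $K$ and $V$ are $\lesssim\theta^2$.

For $A=\{\theta\le c\eps_n\}$ we have $\Pi(A)\lesssim\exp(-c^{-v}n\eps_n^2)$. If $c$ is small, \eqref{eq:small} gives $\max_{i\le n}\E\,\Pi_i(A)\lesssim e^{-n\eps_n^2}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely both $\Pi_n(A)$ and $n^{-1}\sum_{i<n}\Pi_i(A)$ are eventually below $1/2$. Each of $\fhat_n$ and $\fbar_n$ then equals $f_\theta$ for some $\theta\ge c\eps_n/2$, which proves (c).\qed

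\section{Discussion}
\label{S:discuss}

The Markov predictive bound of \citet{mh} cannot be upgraded to the same rate for the averaged Bayes estimate, as it can be for iid data. Take the example of Theorem~\ref{thm:lower}(a) with $b<1/4$. The proof of Lemma~\ref{lem:barron} shows that the predictive densities converge along the path, in the Ces\`aro sense, at rate $(n^{-1}\log n)^{1/2}$. The estimate $\fbar_n$ has risk of exact order $n^{-2b}$. The posterior contracts no faster than $n^{-b}$, by \eqref{eq:half} and the bound $|f_j-1|_y\ge\alpha_j$. Since $b$ can be arbitrarily small, thickness alone guarantees no fixed polynomial rate for $\fbar_n$. When $b\ge1/4$, on the other hand, Theorem~\ref{thm:upper} gives the local rate in $H_{(1)}$ loss. The obstruction lies in the estimator and not in the problem, because $\tilde f_n$ in Proposition~\ref{prop:repair} attains the local rate with the same prior.

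Several questions are not settled here.
\begin{itemize}
\item The upper bounds use Condition~B and concern $\fbar_n$. For the unaveraged estimate $\fhat_n$, we have proved the lower bounds but have not improved the usual upper bound.
\item We do not know whether the factor $\log n$ in Theorem~\ref{thm:upper}(b) is needed when a sieve is used. For $2<q<\infty$, we have no upper bound that matches Theorem~\ref{thm:lower}(b).
\item The lower bounds are worst cases over models with a given entropy, and the densities used are not smooth. A particular smoothness class may allow a faster rate.
\end{itemize}

\end{document}
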